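# How Many Sample Splits Can BC-LLM Use? A Consistency Threshold and Matching Sample Size Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept Bottleneck Models (CBMs) predict a label from $K$ interpretable concepts. BC-LLM learns these concepts with a Markov chain in which a Large Language Model (LLM) proposes candidates from part of the data and the remaining data decide on acceptance. Its consistency theorem tolerates an unreliable LLM, but it excludes spurious local optima and caps the number of splits. This work determines what survives when local optima are allowed. We consider logistic CBMs with $K\ge2$, a regular finite dictionary, a fixed split fraction, and LLMs that propose every concept with probability at least $e^{-o(n)}$. The stationary distribution is consistent for all such problems and LLMs if and only if the number of splits is $e^{o(n)}$. With unrestricted splits, any strict local optimum of a well-specified problem becomes the limit once finitely many noisy copies of other concepts are added. With $N$ concepts, $B\ge2$ random splits and proposal probabilities at least $e^{-\sqrt n}$, the worst-case sample size is of order $N^{2K}\log B$, when $K$ is fixed and the gap, regularity and error probability are small constants.

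## 1 Introduction

A CBM can be audited because its predictions pass through a few concepts that people understand [2]. Choosing those concepts is a large variable selection problem. Feng et al. [1] address it with BC-LLM, which updates one concept at a time. Each update draws a subset $S$ of the $n$ observations, asks an LLM for replacements based on $S$, and tests them on the complement. If the LLM samples from an exact partial posterior, the chain targets the posterior. For other LLMs, Theorem 3.1 of [1] shows that its stationary distributions still concentrate on the best concepts.

Two conditions in the appendix of [1] limit this guarantee. Item 7 of its assumption requires the best replacement in every context to be a true concept. This excludes spurious strict local optima, which can arise when some concepts are useful only together. Item 10 restricts $S$ to $\exp(n^{1-\epsilon})$ possibilities, whereas the algorithm as stated uses all subsets of a given size. An ordinary posterior over a finite dictionary needs neither condition.

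This work asks how far the guarantee extends without the first condition. The answer depends on the second. Different splits rank similar concept sets differently, so the chain can descend through many slightly worse sets, each preferred to the last by some split. For $K\ge2$ and under the regularity conditions of Section 3.1, we prove the following.

- **With unrestricted splits, BC-LLM can converge to any strict local optimum.** In a well-specified problem, it suffices to add noisy copies of existing concepts. The failure then occurs for *every* LLM whose proposal probabilities are at least $e^{-o(n)}$. The limit can be nearly useless while the true concepts are nearly perfect.
- **The threshold is $e^{o(n)}$ splits.** For these LLMs, any subexponential family of splits gives consistency on every fixed problem. No other family does, however it is designed.
- **Two splits can already be expensive.** With $B\ge2$ random splits and proposal probabilities at least $e^{-\sqrt n}$, we give matching worst-case sample size bounds of order $N^{2K}\log B$. The posterior under a uniform prior needs only $O(\log N)$ observations on the same problems.
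- **A symmetric check repairs the single-try update.** It restores consistency on fixed problems with unrestricted splits, and it keeps the chain exact for an exactly Bayesian LLM.

## 2 Related work

The split-sample update of [1] combines partial Bayes factors [3] with multiple-try Metropolis [4]. Our counterexamples violate item 7, so they do not contradict the theorem in [1].

Subsampling is known to change the target of Metropolis–Hastings [5], and in some scalings it acts like tempering [6]. The closest negative result is due to Zhang, Cooper and De Sa [7]. For any inexact stateless minibatch method, they construct a target and a proposal with arbitrarily large bias, by accumulating errors along a long path. We use the same idea of accumulation. Our data, however, are IID from a well-specified model, the problem in Theorem 3.2 stays fixed as $n\to\infty$, and the proposal need not be adversarial. We also obtain the exact threshold and matching rates.

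Simulated annealing with noisy evaluations converges when the noise decays fast enough [8, 9]. Persistent noise can change which optimum is favored, as shown for stochastic gradient descent in [10]. In evolutionary games, Kim and Wong [12] make any strict equilibrium the long-run outcome by adding dominated strategies, and Theorem 3.2 is a statistical analogue. Our comparison of entry and exit probabilities follows Ellison's radius–coradius argument [11]. The alternation between two splits resembles McKelvey's agenda manipulation [13].

Finally, our upper bound is related to entrywise perturbation bounds for Markov chains [14], and Lemma C.2 is an elementary Sudakov-type bound for soft maxima, a subject studied in [15, 16]. We prove the versions that we need.

## 3 Results: the limits of split-sample updates

### 3.1 Review: BC-LLM

A *problem* consists of a law for $(X,Y)$, with $Y\in\{0,1\}$, and a dictionary of $N>K$ concepts $\phi_c(X)\in[0,1]$. The data $(\mathbf X,\mathbf y)$ are $n$ IID observations. A *support* $\mathbf c=(c_1,\dots,c_K)$ is a tuple of distinct concepts, and $[\mathbf c]$ is the set of its permutations. Supports that differ in exactly one slot are *neighbors*. Since $N>K$, the neighbor graph is connected.

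With $\Phi_{\mathbf c}=(1,\phi_{c_1},\dots,\phi_{c_K})$ and $\sigma$ the sigmoid, the model is $p(Y=1\mid X,\theta,\mathbf c)=\sigma(\theta^\top\Phi_{\mathbf c})$ with prior $\theta\sim\mathcal N(0,\gamma^2I)$. Define
$$L(\mathbf c)=\max_\theta\mathbb E\log p(Y\mid X,\theta,\mathbf c),\qquad L^*=\max L,\qquad \mathcal C^*=\operatorname{argmax}L .$$
The *gap* is $L^*-\max_{\mathbf c\notin\mathcal C^*}L(\mathbf c)$. A *strict local optimum* has larger $L$ than all its neighbors. A problem is *well specified* if the model holds for some support $\mathbf c^*$ and $\mathcal C^*=[\mathbf c^*]$.

**Definition 3.1.** A problem is *$a$-regular* if $a\le\mathbb P(Y=1\mid X)\le1-a$ and $\mathbb E\,\Phi_{\mathbf c}\Phi_{\mathbf c}^\top\succeq aI$ for every support. It is *regular* if this holds for some $a>0$.

A *split* is a set $S\subset[n]$ of size $\lfloor\omega n\rfloor$. Its held-out set is $H=S^c$, of size $h$. The held-out score is
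$$G_{\mathbf c}(S)=\log p(\mathbf y_H\mid\mathbf y_S,\mathbf c,\mathbf X)=\log p(\mathbf y\mid\mathbf c,\mathbf X)-\log p(\mathbf y_S\mid\mathbf c,\mathbf X).$$
A *proposer* gives a distribution $Q$ on the concepts outside $\mathbf c_{-k}$. It may depend arbitrarily on $k$, $\mathbf c_{-k}$, $S$ and the data. It has *floor* $\eta>0$ if all its probabilities are at least $\eta$.

Let $\mathcal S_n$ be a list of $B$ splits chosen independently of the data. To update slot $k$, draw $S$ uniformly from $\mathcal S_n$ and draw $\check c_1,\dots,\check c_M$ independently from $Q$. Put $\check c_0=c_k$ and $w_j=Q(\check c_j)\exp G_{(\check c_j,\mathbf c_{-k})}(S)$. Select $j\ge1$ with probability proportional to $w_j$, and accept $\check c_j$ with probability
$$\min\left\{1,\ \frac{Q(c_k)\sum_{i=1}^Mw_i}{Q(\check c_j)\sum_{0\le i\le M,\ i\ne j}w_i}\right\}.$$
When $\mathcal S_n$ contains all splits, this is Algorithm 3 of [1], and $M=1$ gives Algorithm 2.

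A sweep updates slots $1,\dots,K$ in order. With a positive floor, the chain of sweeps has a unique stationary distribution $\pi$. We call it *consistent* if $\pi(\mathcal C^*)\to1$ in probability.

Throughout, $K\ge2$, $M\ge1$, $\omega\in(0,1)$ and $\gamma>0$ are fixed, and all constants may depend on them. "W.h.p." means with probability tending to one as $n\to\infty$.

### 3.2 Exponentially many splits: any local optimum can win

A *copy* of concept $c$ with *fidelity* $r<1$ equals $\phi_c$ with probability $r$ and a fair bit otherwise. Different copies are randomized independently. Their randomness is included in $X$, so each observation is annotated only once. Copies model rewordings of a concept question that have independent annotation errors.

**Theorem 3.2.** *Let $\mathbf d$ be a strict local optimum of a regular, well-specified problem, and let $\kappa>0$. One can add finitely many copies of concepts outside $\mathbf d$ so that the enlarged problem is regular and well specified, has the same $\mathcal C^*$, and satisfies the following for some $C$.*

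*Along any sequence of sample sizes for which $\mathcal S_n$ is a deterministic set of at least $e^{\kappa n}$ distinct splits, w.h.p. every proposer with floor $e^{-n/C}$ has*
$$\pi([\mathbf d])\ge1-e^{-n/C}.$$

The mechanism is as follows. A move that loses $\delta$ per observation, with noise of constant variance, looks harmless on a fraction $e^{-O(\delta^2)n}$ of the splits. Dividing a descent into $J$ such moves gives it probability $e^{-O(n/J)}$. Copies provide these gradual descents everywhere except at $\mathbf d$.

The theorem covers the uniform proposer. It also covers an exact partial posterior mixed with the uniform proposer at weight $e^{-\sqrt n}$. Without this contamination, the chain would target the posterior, which is consistent under any fixed positive prior.

### 3.3 Fewer splits: matching bounds on the sample size

**Theorem 3.3.** *For each $a>0$ there is a $C$ such that the following holds for every $a$-regular problem, every $n\ge C$ and every list of $B$ splits. There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le CN^K\sqrt{n\log(2B)}$ such that, for all proposers with floor $\eta$ and all supports,*
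$$\log\pi(\mathbf c)\le-h\{L^*-L(\mathbf c)\}+\Xi+CN^K\log(2/\eta).\tag{1}$$
*If moreover the gap is at least $\Delta\in(0,1)$, $\eta\ge e^{-\sqrt n}$, $\epsilon\in(0,1)$, and*
$$n\ge CN^{2K}\log(2B)/(\epsilon\Delta)^2,$$
*then $\pi(\mathcal C^*)\ge1-e^{-h\Delta/2}$ with probability at least $1-\epsilon$.*

**Corollary 3.4.** *Let $\mathcal S_n$ be deterministic sets of distinct splits. Then $\pi$ is consistent for every regular problem and all proposers with floor $e^{-o(n)}$ if and only if $\log|\mathcal S_n|=o(n)$.*

*Proof.* If $\log|\mathcal S_n|=o(n)$, the last two terms in (1) are $o_P(n)$. Otherwise $|\mathcal S_n|\ge e^{\kappa n}$ along a subsequence, for some $\kappa>0$. Apply Theorem 3.2 to the example in Section 4.1, with the uniform proposer. ∎

The dependence on $N$ and $B$ in Theorem 3.3 cannot be improved.

**Theorem 3.5.** *There are $a,\Delta,C>0$ such that, for all $B\ge2$ and $n\ge C\log B$, some well-specified, $a$-regular problem with gap at least $\Delta$ and*
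$$N\le C(n/\log B)^{1/(2K)}$$
*binary concepts has the following property. If $\mathcal S_n$ consists of $B$ independent uniform splits, then with probability at least $1/C$ every proposer with floor $e^{-\sqrt n}$ has $\pi(\mathcal C^*)\le e^{-n/C}$.*

Fix sufficiently small $a$, $\Delta$ and $\epsilon$. For large $N$ and all $B\ge2$, the two theorems show that the sample size beyond which recovery is guaranteed, over problems with at most $N$ concepts, is $\Theta(N^{2K}\log B)$. For the posterior under a uniform prior, $O(\log N)$ observations suffice, by Lemma B.1, Hoeffding's inequality and a union bound.

### 3.4 A guarded update

Take $M=1$ and write $\mathrm{BF}=p(\mathbf y\mid\mathbf c',\mathbf X)/p(\mathbf y\mid\mathbf c,\mathbf X)$. The *guarded update* rejects a proposed move from $\mathbf c$ to $\mathbf c'$ whenever
$$\big|G_{\mathbf c'}(S)-G_{\mathbf c}(S)-(h/n)\log\mathrm{BF}\big|>n^{2/3}.$$
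Otherwise it proceeds as before. The check needs no further annotations.

**Proposition 3.6.** *For any lists $\mathcal S_n$, including the list of all splits, the guarded update is consistent for every fixed regular problem and all proposers with floor $e^{-o(n)}$. If $Q$ is the exact conditional partial posterior, the update leaves the posterior invariant.*

## 4 Examples

### 4.1 Nearly perfect concepts, nearly useless limit

Fix $\epsilon\in(0,1/2)$. Let $Z$ be a fair bit, let $Y$ be $Z$ flipped with probability $\epsilon$, and let $\iota$ be independent and uniform on $[K]$. For small $\lambda>0$, the true concepts are
$$\phi_{c_k^*}=\tfrac13\big(1+\mathbb 1\{\iota=k\}+\lambda(2Z-1)\big).$$
Each of the decoys $d_1,\dots,d_K$ equals $Z$ flipped independently with probability $1/2-\epsilon/K$.

The sum of the true concepts is a nonconstant affine function of $Z$, so the logistic model holds. The constant and the $2K$ concepts are linearly independent. Indeed, in a linear relation the decoys must have zero coefficients because of their independent noise, and the coefficients of the true concepts must be equal and sum to zero. The problem is therefore regular, and only $[\mathbf c^*]$ represents the true logit.

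The optimal slopes for $\mathbf d$ are equal by symmetry, and nonzero because each decoy is correlated with $Y$. Dropping one decoy thus lowers $L$ by some $g>0$ that does not depend on $\lambda$. At $\lambda=0$, a true concept is independent of $Y$ and the decoys, so it recovers none of this loss. The neighbors of $\mathbf d$ remain nondegenerate at $\lambda=0$, so their values of $L$ are continuous there. Hence $\mathbf d$ is a strict local optimum for small $\lambda$.

The true concepts have accuracy $1-\epsilon$. The laws of the decoys given $Y=0$ and $Y=1$ are within $2\epsilon$ in total variation, so no classifier based on them has accuracy above $1/2+\epsilon$. By Theorem 3.2, after adding copies, BC-LLM with unrestricted splits converges to the decoys.

### 4.2 A ladder with order $N^K$ rungs

Theorem 3.5 needs a much longer descent than copies provide. Fix $\rho\in(0,1/4)$ and an odd $m\ge3$. Draw the following independently:

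- a fair bit $Z$, with $Y$ equal to $Z$ flipped with probability $\rho$;
- a region, which is *background* with probability $\rho$ and *foreground* otherwise;
- $V$ uniform on $\{0,1\}^K$;
- $\chi$ and $\chi'$ uniform among vectors in $\{\pm1\}^K$ with product $-1$;
- $W\in[K]$ with $\mathbb P(W=k)=(m-1)m^{K-k}/(m^K-1)$, and $W'$ uniform on $[m-1]$.

Choose $\iota$ uniformly among the indices with $\chi_\iota=-1$. For $0\le j<m$, set
$$f_k(j)=\begin{cases}(-1)^j&k<W,\\ 2\cdot\mathbb 1\{j<W'\}-1&k=W,\\ 1&k>W.\end{cases}$$
The true concept $c_k^*$ is $0$ if $Z=0$ and $\iota=k$, and is $1$ otherwise. The other concepts are given below, with all background randomizations independent.

| Concept | Foreground, $Z=1$ | Foreground, $Z=0$ | Background |
|---|---|---|---|
| Ladder $(k,j)$ | $1$ | $\mathbb 1\{\chi_kf_k(j)=1\}$ | $V_k+j \bmod 2$, flipped with probability $1/4$ |
| Decoy $d_k$ | $1$ | $\mathbb 1\{\chi'_k=1\}$ | fair bit |

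There are $N=K(m+2)$ concepts. Appendix E shows that the supports $((1,j_1),\dots,(K,j_K))$ contain a path from near-perfect prediction toward the decoys, along which $L$ changes by $O(m^{-K})$ per move.

## 5 Discussion

Once spurious local optima are allowed, the number of splits determines whether held-out data can correct an arbitrary proposer with floor $e^{-o(n)}$. The cap $\exp(n^{1-\epsilon})$ of [1] is close to the right one for fixed regular problems: $e^{o(n)}$ is both sufficient and necessary. The nearly exponential dictionaries allowed in [1] do not survive. With two random splits, failure can occur with $O(n^{1/(2K)})$ concepts.

These are worst-case results about stationary distributions, which the chain may take exponentially long to reach. They do not describe the short runs in the experiments of [1]. Our positive results also require a floor on all concepts, whereas [1] requires one only on certain true concepts.

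*Future work.* The optimal sample size for guarded updates with growing dictionaries remains open.

# Appendix

The constant $C$ may change from line to line.

## A Transition Probabilities of the Multiple-Try Update

Let $P_k$ be the kernel that updates slot $k$. For neighbors, define
$$A(\mathbf c,\mathbf c')=\frac1B\sum_{S\in\mathcal S_n}\min\{1,e^{G_{\mathbf c'}(S)-G_{\mathbf c}(S)}\}.$$
The *cost* of the move is $-\log A(\mathbf c,\mathbf c')$, and the cost of a path is the sum over its moves. Costs do not depend on the proposer. Put $\zeta=\eta^{M+1}/M$.

**Lemma A.1.** *We have $P_k(\mathbf c,\mathbf c)\ge\zeta$. For neighbors differing in slot $k$,*
$$\zeta A(\mathbf c,\mathbf c')\le P_k(\mathbf c,\mathbf c')\le MA(\mathbf c,\mathbf c').$$

*Proof.* All candidates equal $c_k$ with probability at least $\eta^M$, which gives the first claim. Fix $S$ and put $r=e^{G_{\mathbf c'}(S)-G_{\mathbf c}(S)}$, $q=Q(c_k)$ and $q'=Q(c_k')$.

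If candidate $j$ equals $c_k'$, it is selected and accepted with probability at most $\min\{1,qw_j/(q'w_0)\}=\min\{1,r\}$. Summing over $j$ and averaging over $S$ gives the upper bound.

With probability at least $\eta^M$, the first candidate is $c_k'$ and all others are $c_k$. The move then has probability
$$\min\left\{\frac{q'r}{q'r+(M-1)q},\frac rM\right\}\ge\frac\eta M\min\{1,r\}.$$
Averaging over $S$ gives the lower bound. ∎

**Lemma A.2.** *Suppose that every move out of $[\mathbf d]$ has $A\le\beta$. If $\mathbf c\notin[\mathbf d]$ has a path to $[\mathbf d]$ with $T$ moves and cost $E$, then*
$$\pi(\mathbf c)\le TKNM\,\beta\,\zeta^{-KT}e^E.$$

*Proof.* Run the stationary chain for $T$ sweeps. By Lemma A.1, it starts at $\mathbf c$ and follows the path, one move per sweep, with probability at least $\pi(\mathbf c)\zeta^{KT}e^{-E}$. By stationarity, starting outside $[\mathbf d]$ and ending inside is as likely as starting inside and ending outside. The latter has probability at most $TK\cdot NM\beta$. ∎

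## B Approximation of the Held-Out Score

Constants in this section depend only on the regularity constant $a$ of the supports involved. Let $\theta_{\mathbf c}$ attain $L(\mathbf c)$, and put $\ell_{\mathbf c}=\log p(Y\mid X,\theta_{\mathbf c},\mathbf c)$. Regularity gives
$$\log2\ge-L(\mathbf c)\ge a\,\mathbb E|\theta_{\mathbf c}^\top\Phi_{\mathbf c}|\ge a^2\|\theta_{\mathbf c}\|/\sqrt{K+1},$$
so $\|\theta_{\mathbf c}\|\le C$. The same inequality for general $\theta$ shows that the maximizer exists, and strict concavity makes it unique.

Let $\Psi_{\mathbf c}$ be the vector that lists $\ell_{\mathbf c}$, the log likelihood gradient at $\theta_{\mathbf c}$, and the entries of $\Phi_{\mathbf c}\Phi_{\mathbf c}^\top$, each minus its mean. It is bounded by $C$. For a function $f$ of one observation, write $f[I]=\sum_{i\in I}f(X_i,Y_i)$, and write $f[n]$ for the sum over all observations.

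**Lemma B.1.** *For $n\ge2$ and nonempty $I\subset[n]$,*
$$-C\log n\le\log p(\mathbf y_I\mid\mathbf c,\mathbf X)-\ell_{\mathbf c}[I]\le C\|\Psi_{\mathbf c}[I]\|^2/|I|.$$

*Proof.* The log likelihood is $Cn$-Lipschitz in $\theta$, and the ball of radius $1/n$ around $\theta_{\mathbf c}$ has prior mass at least $n^{-C}$. This gives the lower bound.

For the upper bound, put $z=\|\Psi_{\mathbf c}[I]\|/|I|$. If $z$ exceeds a small constant, use $\log p\le0$ and $|\ell_{\mathbf c}|\le C$. Otherwise the empirical second moment matrix is at least $a/2$ times the identity. The average log likelihood is then $\mu$-strongly concave on the unit ball around $\theta_{\mathbf c}$, for a constant $\mu>0$, and its gradient at $\theta_{\mathbf c}$ has norm at most $z$. At distance $t\le1$, it exceeds its value at $\theta_{\mathbf c}$ by at most $zt-\mu t^2/2$. This is negative at $t=1$, so concavity bounds the global excess by $z^2/(2\mu)$. The marginal likelihood is at most the maximum likelihood. ∎

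Put $R_{\mathbf c}(S)=\|\Psi_{\mathbf c}[n]\|+\|\Psi_{\mathbf c}[S]\|$, which is at most $Cn$. For $n\ge C$, Lemma B.1 gives
$$|G_{\mathbf c}(S)-\ell_{\mathbf c}[H]|\le C\{\log n+R_{\mathbf c}(S)^2/n\},\tag{2}$$
$$|G_{\mathbf c}(S)-hL(\mathbf c)|\le C\{\log n+R_{\mathbf c}(S)\}.\tag{3}$$
For each fixed $S$, Hoeffding's inequality gives
$$\mathbb P\{R_{\mathbf c}(S)>t\}\le Ce^{-t^2/(Cn)}.\tag{4}$$

**Lemma B.2.** *Let $\mathbf c,\mathbf c'$ be neighbors. The following hold uniformly over lists of splits.*

*(a) The move from $\mathbf c$ to $\mathbf c'$ costs at most $n\{L(\mathbf c)-L(\mathbf c')\}_++O_P(\sqrt n)$.*

*(b) If $L(\mathbf c)-L(\mathbf c')\ge g>0$, then $A(\mathbf c,\mathbf c')\le e^{-vn}$ w.h.p., where $v>0$ depends only on $a$ and $g$.*

*Proof.* By Jensen's inequality, the cost is at most the average of $(G_{\mathbf c}-G_{\mathbf c'})_+$ over the list. Then (3), (4) and Markov's inequality give (a).

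In (b), each split has $G_{\mathbf c'}-G_{\mathbf c}\le-hg/2$ outside an event of exponentially small probability, by (3) and (4). Thus $\mathbb EA\le e^{-2vn}$ for some $v>0$ and all large $n$. Apply Markov's inequality. ∎

## C Proof of Theorem 3.2

We will choose $r_0\in(0,1/2)$ and then an integer $J$. For each concept outside $\mathbf d$, add copies with fidelities $r_0+j(1-2r_0)/J$ for $0\le j\le J$.

*Step 1: The enlarged problem.* Given the original input, the copies are independent. Each has a conditional mean that is affine in its parent, and conditional variance at least $r_0/4$. Divide a coefficient vector $z$ into its entries on copies and the rest. Then
$$\|z^\top\Phi_{\mathbf c}\|_{L^2}\ge\max\left\{\tfrac12\sqrt{r_0}\,\|z_{\rm copy}\|,\ \sqrt a\,\|z_{\rm rest}\|-\sqrt K\,\|z_{\rm copy}\|\right\}.$$
The enlarged problem is therefore regular, with a constant that does not depend on $J$.

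Suppose that $\mathbf c$ contains a copy. If some copy has a nonzero optimal coefficient, replacing the copies by their conditional means strictly increases the expected log likelihood, by Jensen's inequality. Hence $L(\mathbf c)<L^*$. Otherwise $L(\mathbf c)$ is attained by at most $K-1$ original concepts. These extend to two different sets of $K$ original concepts, which cannot both be optimal, so again $L(\mathbf c)<L^*$. Thus $\mathcal C^*$ is unchanged.

*Step 2: Dependence on fidelity.* Fix all slots but one, and let $L(r)$ be the value when that slot holds an independent copy of fidelity $r\in[0,1]$. As a supremum of affine functions, $L(r)$ is convex, and it lies in $[-\log2,0]$. At $r=0$ it equals the value of the other slots alone, which is its minimum. It follows that $L(r)$ is nondecreasing, that $L(r_0)-L(0)\le r_0$, and that its slope on $[0,1-r_0]$ is at most $1/r_0$.

*Step 3: Leaving $\mathbf d$ stays expensive.* The original neighbors of $\mathbf d$ have $L\le L(\mathbf d)-g$ for some $g>0$. By Step 2, so do the new ones. The second moment matrix of a new neighbor is a convex combination of those at fidelities $0$ and $1$, both of which are positive definite. By Lemma B.2(b), w.h.p. every move out of $[\mathbf d]$ has $A\le e^{-vn}$, where $v>0$ depends on neither $r_0$ nor $J$.

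*Step 4: A path from every support to $[\mathbf d]$.* We proceed in rounds, each of which adds one member of $\mathbf d$.

If the support contains a copy, select a slot holding a copy of least fidelity. Otherwise select a concept outside $\mathbf d$ and replace it by its copy of fidelity $1-r_0$. Keeping the coefficients fixed shows that this replacement lowers $L$ by at most $C_0r_0$, where $C_0$ depends only on the original problem.

Now repeat the following in the selected slot.

- If its fidelity is $r_0$, or its optimal coefficient has magnitude at most $r_0$, replace it by a missing member of $\mathbf d$ and end the round.
- Otherwise move to the next lower copy. This copy is not already in the support, by the choice of slot.

The first kind of move lowers $L$ by at most $r_0$. This follows from Step 2 or from the fact that the log likelihood is $1$-Lipschitz in the logit, since adding a concept cannot lower $L$.

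The second kind of move, from $\mathbf c$ to $\mathbf c'$, lowers $L$ by at most $1/(r_0J)$. Condition on everything except the randomness of the outgoing copy. Then $\ell_{\mathbf c'}$ is fixed, while that copy takes each of the values $0$ and $1$ with probability at least $r_0/2$. Its coefficient exceeds $r_0$ in magnitude and the logits are bounded. Hence $\operatorname{Var}(\ell_{\mathbf c'}-\ell_{\mathbf c})\ge s^2$ for some $s>0$ that does not depend on $J$.

*Step 5: Conclusion.* Each path has $T\le K(J+2)$ moves. For large $J$, Lemma B.2(a) and Lemma C.1 below bound its cost by
$$K\left\{(C_0+1)r_0+\frac{C_1}{r_0^2J}\right\}n+o_P(n),$$
where $C_1$ does not depend on $J$. Choose $r_0$ and then $J$ so that the coefficient of $n$ is below $v/3$. There are finitely many supports, so w.h.p. all the paths cost at most $vn/3$.

For large enough $C$, a floor of $e^{-n/C}$ gives $\zeta^{-KT}\le M^{KT}e^{vn/3}$. Lemma A.2 then bounds the total mass outside $[\mathbf d]$ by $O(e^{-vn/3})$. ∎

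**Lemma C.1 (Noisy moves have quadratic cost).** *Given $a,s,\kappa>0$, there are $\delta_0,C_1>0$ with the following property. Let $0<\delta\le\delta_0$, and suppose that fixed neighbors in an $a$-regular problem satisfy $L(\mathbf c)-L(\mathbf c')\le\delta$ and $\operatorname{Var}(\ell_{\mathbf c'}-\ell_{\mathbf c})\ge s^2$. If $\mathcal S_n$ is a set of at least $e^{\kappa n}$ distinct splits, then w.h.p. the move costs at most $C_1\delta^2n$.*

*Proof.* Let $\xi$ be $\ell_{\mathbf c'}-\ell_{\mathbf c}$ minus its mean, so that $|\xi|\le b$ for a constant $b$. Let $F(t)$ be the average of $e^{t\xi[H]}$ over the held-out sets. Put $\mu=s^2\kappa^2/100$ and $t=4\delta/\mu$, with $\delta_0$ small enough that $t\le\kappa/(2b)$.

Changing one observation changes $\log F(t)$ by at most $2tb$. Lemma C.2 and the bounded differences inequality therefore give, w.h.p.,
$$\log F(t)\ge\mu t^2n/2=2t\delta n.$$
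Hoeffding's lemma gives $\mathbb EF(2t)\le e^{2b^2t^2n}$, so $F(2t)\le e^{3b^2t^2n}$ w.h.p.

By the Paley–Zygmund inequality, a fraction at least $\frac14e^{-3b^2t^2n}$ of the splits have $e^{t\xi[H]}\ge F(t)/2$. For large $n$, these splits have $\xi[H]\ge\delta n$.

By (4) and Markov's inequality, for large $C$, w.h.p. the fraction of splits with $R_{\mathbf c}+R_{\mathbf c'}>Ctn$ is at most $e^{-4b^2t^2n}$. Removing them leaves a fraction at least $\frac18e^{-3b^2t^2n}$ on which (2) gives
$$G_{\mathbf c}-G_{\mathbf c'}\le h\delta-\delta n+C(\log n+t^2n)\le Ct^2n$$
for large $n$. Hence $A(\mathbf c,\mathbf c')\ge e^{-C_1\delta^2n}$. ∎

**Lemma C.2.** *Let $\xi_1,\dots,\xi_n$ be independent and centered, with $|\xi_i|\le b$ and variances at least $s^2$. Let $F(t)$ be the average of $\exp(t\sum_{i\in H}\xi_i)$ over a fixed family of at least $e^{\kappa n}$ distinct subsets $H\subset[n]$. For $0\le t\le\kappa/(2b)$,*
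$$\mathbb E\log F(t)\ge s^2\kappa^2t^2n/100.$$

*Proof.* Give each $H$ probability proportional to $\exp(t\sum_{i\in H}\xi_i)$, and let $q_i$ be the probability that $i\in H$. Each set has probability at most $e^{tbn-\kappa n}$, so this distribution has entropy at least $\kappa n/2$. Entropy is subadditive, and the binary entropy of $q$ is at most $2\sqrt{q(1-q)}$. By Cauchy–Schwarz,
$$\sum_iq_i(1-q_i)\ge\kappa^2n/16.$$

We have $(\log F)'(t)=\sum_i\xi_iq_i$. Also $q_i=\sigma(\lambda_i+t\xi_i)$, where $\lambda_i\in[-\infty,\infty]$ is independent of $\xi_i$. Since $\log\sigma'$ is $1$-Lipschitz,
$$\mathbb E\,\xi_iq_i=\mathbb E\,\xi_i\{q_i-\sigma(\lambda_i)\}\ge ts^2e^{-tb}\,\mathbb E\sigma'(\lambda_i)\ge ts^2e^{-2tb}\,\mathbb E\,q_i(1-q_i).$$
As $2tb\le\kappa\le\log2$, the derivative of $\mathbb E\log F$ is at least $ts^2\kappa^2n/32$. Integrate from $0$. ∎

## D Proof of Theorem 3.3

*Step 1: Balance across a cut.* Put $\pi_0=\pi$ and $\pi_k=\pi_{k-1}P_k$, so that $\pi_K=\pi$. The holding probabilities in Lemma A.1 give $\zeta^K\pi\le\pi_k\le\zeta^{-K}\pi$. For neighbors differing in slot $k$, define the flow $\Lambda(\mathbf c,\mathbf c')=\pi_{k-1}(\mathbf c)P_k(\mathbf c,\mathbf c')$.

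Let $U$ be a nonempty proper set of supports. Since $\pi_K(U)=\pi_0(U)$, the total flows into and out of $U$ are equal. Thus some neighbors $\mathbf c\in U$ and $\mathbf c'\notin U$ have $\Lambda(\mathbf c',\mathbf c)\le\Lambda(\mathbf c,\mathbf c')$. For this pair, Lemma A.1 gives
$$\frac{\pi(\mathbf c')}{\pi(\mathbf c)}\le M\zeta^{-2K-1}\frac{A(\mathbf c,\mathbf c')}{A(\mathbf c',\mathbf c)}.\tag{5}$$
Start with $U$ equal to one optimal support and repeatedly add such a $\mathbf c'$. This produces a spanning tree on whose edges (5) holds, directed away from the root.

*Step 2: Summing along the tree.* Put $e_{\mathbf c}=\max_{S\in\mathcal S_n}|G_{\mathbf c}(S)-hL(\mathbf c)|$. By (3), (4) and a union bound, $\mathbb Ee_{\mathbf c}\le C\sqrt{n\log(2B)}$. The identity $\min\{1,r\}=r\min\{1,1/r\}$ gives
$$\log\frac{A(\mathbf c,\mathbf c')}{A(\mathbf c',\mathbf c)}\le h\{L(\mathbf c')-L(\mathbf c)\}+e_{\mathbf c}+e_{\mathbf c'}.$$
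Sum the logarithm of (5) along the path from the root to a given support. The path has fewer than $N^K$ edges, and the terms in $L$ telescope. This proves (1) with $\Xi=2\sum_{\mathbf c}e_{\mathbf c}$.

The second claim follows by applying Markov's inequality to $\Xi$, summing over at most $N^K$ supports, and increasing $C$. ∎

## E Proof of Theorem 3.5

We use the problem of Section 4.2. We fix $\rho$ in Step 2, and later constants may depend on it. None depends on $m$, $n$ or $B$. The choice of $m$ in Step 5 will give $N\le Cn^{1/4}$.

*Step 1: Regularity and gap.* We have $Z=\sum_k\phi_{c_k^*}-K+1$, so the logistic model holds for $\mathbf c^*$. The true concepts take $K+1$ affinely independent values, each with probability at least $1/(2K)$. In the background, given $V$ and the true concepts, all other concepts are independent with variances at least $3/16$. The argument in Step 1 of Appendix C then gives $a$-regularity, uniformly in $m$.

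Suppose that $\mathbf c$ omits $c_k^*$. All its concepts equal $1$ in the foreground when $Z=1$. They also all equal $1$ on a part of $\{Z=0,\iota=k,\text{background}\}$ that has probability at least $\rho4^{-K}/(2K)$. The model predicts the same value on both events, while the true probabilities differ by at least $1/2$. Pinsker's inequality gives
$$L^*-L(\mathbf c)\ge\Delta:=\rho4^{-K}/(16K).$$

*Step 2: The decoys form a trap.* Call a support *accurate* if the product of its concepts equals $Z$ in the foreground. Using the logit $\rho^{-1/2}(\sum_k\phi_{c_k}-K+\frac12)$ shows that an accurate support has $L\ge-\varepsilon_\rho$, where
$$\varepsilon_\rho=\exp(-\rho^{-1/2}/2)+2\rho(1+K\rho^{-1/2}).$$
Put $q=2^{-K-2}$ and $v=(1-\omega)q^2/4$. Fix $\rho$ so small that $2K\varepsilon_\rho\le v/8$.

The decoy support $\mathbf d$ is accurate. By Lemma B.1, w.h.p. all splits satisfy
$$G_{\mathbf d}(S)\ge\log p(\mathbf y\mid\mathbf d,\mathbf X)\ge-2\varepsilon_\rho n.$$

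Let $\mathbf c'$ be a neighbor of $\mathbf d$. In the foreground with $Z=0$, its $K-1$ decoys are independent fair bits. Its remaining concept is independent of them and equals $1$ with probability at least $1/2$. Thus, for each label, the event that all concepts of $\mathbf c'$ equal $1$ and $Y$ has that label has probability at least $q$.

For a fixed split, both events occur at least $hq/2$ times in $H$, except with probability $2e^{-hq^2/2}\le2e^{-2vn}$. In that case every $\theta$ has held-out likelihood at most $4^{-hq/2}$, so $G_{\mathbf c'}(S)\le-2vn$. By Markov's inequality and a union bound over at most $KN$ neighbors, w.h.p. the fraction of exceptional splits is at most $e^{-vn}$ for each neighbor. Hence, w.h.p.,
$$A\le2e^{-vn}\quad\text{for every move out of }[\mathbf d].\tag{6}$$

*Step 3: The path.* Identify $\mathbf j\in\{0,\dots,m-1\}^K$ with the support $((1,j_1),\dots,(K,j_K))$. Put $u(\mathbf j)=\mathbb E\prod_kf_k(j_k)$. In the foreground with $Z=0$, the vector $(\chi_kf_k(j_k))_k$ equals $z\in\{\pm1\}^K$ with probability $2^{-K}(1-u\prod_kz_k)$. In the background, the $K$ concepts are independent fair bits. The joint law of $Y$ and these concepts therefore depends on $\mathbf j$ only through $u$. It is affine in $u$, and for given $u$ it does not depend on $m$.

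From the definition of $f_k$,
$$(m^K-1)u(\mathbf j)=\sum_{k=1}^Km^{K-k}(-1)^{j_1+\dots+j_{k-1}}(m-1-2j_k).$$
Order the tuples by the reflected Gray code: list $j_1$ in increasing order, and list the remaining coordinates recursively, reversing their order when $j_1$ is odd. Consecutive tuples differ by $\pm1$ in one coordinate. Induction on $K$ shows that the displayed sum equals $m^K-1-2i$ at position $i=0,1,\dots$. Thus $u$ falls from $1$ to $0$ in $J=(m^K-1)/2$ equal steps, which we call *rungs*.

The path from $\mathbf c^*$ to $\mathbf d$ has three parts.

1. Replace each $c_k^*$ by $(k,0)$. All these supports are accurate, since slot $\iota$ equals $0$ in the foreground when $Z=0$.
2. Descend the $J$ rungs.
3. Replace each ladder concept by the corresponding decoy. The first $K-1$ replacements preserve the law at $u=0$, and the last gives an accurate support.

Each move in parts 1 and 3 lowers $L$ by at most $\varepsilon_\rho$. By Lemma B.2(a), their total cost is at most $vn/6$ w.h.p.

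*Step 4: One event affects every rung.* Let $\mathbf c\to\mathbf c'$ be a rung. Since the law is affine in $u$ and the optimal coefficients are bounded,
$$|L(\mathbf c)-L(\mathbf c')|\le C/J.\tag{7}$$
The optimal coefficient vector is a continuous function of $u\in[0,1]$. Its $K$ slopes are equal by symmetry. They are nonzero because each concept has covariance $(1-2\rho)(1-\rho)/8$ with $Y$. By compactness, their magnitude is at least $1/C$.

Let $\Gamma=\{\text{background},Y=1,V=0\}$, which has probability $p=\rho2^{-K-1}$. Given $\Gamma$, the ladder concepts are independent, and $(k,j)$ has mean $1/4$ for even $j$ and $3/4$ for odd $j$. A rung changes one of these means by $1/2$. With the coefficients held fixed, this changes the conditional expected log likelihood by at least $1/C$.

Let $\xi$ be $\ell_{\mathbf c'}-\ell_{\mathbf c}$ minus its mean. That mean and the change in coefficients tend to zero uniformly over rungs as $m\to\infty$. For all $m$ above a constant $m_0$, every rung therefore satisfies
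$$|\mathbb E(\xi\mid\Gamma)|\ge1/C.\tag{8}$$

*Step 5: Two opposed splits.* Put $D(I)=\mathbb 1_\Gamma[I]-p|I|$. By Chebyshev's inequality, $|D([n])|\le\sqrt n$ with probability at least $3/4$. Condition on indicators of $\Gamma$ that satisfy this bound, and let $\hat p$ be their average.

For a uniform split, $\mathbb 1_\Gamma[H]$ is hypergeometric. Writing $\mathrm{Bin}$ for the binomial mass function, Stirling's formula gives, for $|j-h\hat p|\le n/C$,
$$\mathbb P\{\mathbb 1_\Gamma[H]=j\}=\frac{\mathrm{Bin}(j;h,\hat p)\,\mathrm{Bin}(n\hat p-j;n-h,\hat p)}{\mathrm{Bin}(n\hat p;n,\hat p)}\ge\frac{e^{-C(j-h\hat p)^2/n}}{C\sqrt n}.$$
Hence, for $1\le\tau\le\sqrt n/C$, each of the two events $\pm D(H)\in[\tau\sqrt n,2\tau\sqrt n]$ has probability at least $e^{-C_2\tau^2}/C$, for a constant $C_2$.

Set $\tau^2=\max\{\tau_0^2,(\log B)/C_2\}$, where $\tau_0\ge1$ is a large constant to be chosen. For any $\tau_0$, we can make $\sqrt n/\tau$ as large as needed by increasing the constant in the hypothesis $n\ge C\log B$.

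Let $\mathcal E$ be the event that $|D([n])|\le\sqrt n$ and that the list contains held-out sets $H^+$ and $H^-$ with $\pm D(H^\pm)\in[\tau\sqrt n,2\tau\sqrt n]$. We have $e^{-C_2\tau^2}\ge e^{-C_2\tau_0^2}/B$. Using $\lfloor B/2\rfloor$ separate splits for each sign shows that $\mathbb P(\mathcal E)\ge p_0$, where $p_0>0$ depends on $\tau_0$ but not on $n$ or $B$.

Choose the least odd $m$ for which $J\ge C_3\sqrt n/\tau$, where $C_3$ is a large constant that does not depend on $\tau_0$. When $\sqrt n/\tau$ is large, we have $m\ge m_0$ and
$$J\le C\sqrt n/\tau,\qquad N=K(m+2)\le C(n/\log B)^{1/(2K)}.$$

*Step 6: The cost of the rungs.* Let $\mathcal F$ be generated by the list and the $n$ indicators of $\Gamma$. Given $\mathcal F$, the observations remain independent. For a centered function $f$ bounded by a constant, and an $\mathcal F$-measurable set $I$,
$$\mathbb E(f[I]\mid\mathcal F)=D(I)\frac{\mathbb E(f\mid\Gamma)}{1-p},\qquad\operatorname{Var}(f[I]\mid\mathcal F)\le Cn.\tag{9}$$

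Work on $\mathcal E$. For each rung, choose $H\in\{H^+,H^-\}$ according to the sign of $\mathbb E(\xi\mid\Gamma)$. For large $C_3$, (7)–(9) give
$$\mathbb E(\xi[H]\mid\mathcal F)\ge\tau\sqrt n/C\ge h\{L(\mathbf c)-L(\mathbf c')\}.$$
For $S=H^c$, we have $|D(S)|\le3\tau\sqrt n$. Thus (9) also gives $\mathbb E(R_{\mathbf c}(S)^2+R_{\mathbf c'}(S)^2\mid\mathcal F)\le C\tau^2n$. It follows from (2) that
$$\mathbb E\big(\{G_{\mathbf c}(S)-G_{\mathbf c'}(S)\}_+\mid\mathcal F\big)\le C(\sqrt n+\tau^2).$$
The cost of the rung exceeds this positive part by at most $\log B\le C_2\tau^2$. The conditional expected cost of all the rungs is therefore at most
$$CJ(\sqrt n+\tau^2)\le Cn\left(\frac1\tau+\frac\tau{\sqrt n}\right),$$
where $C$ does not depend on $\tau_0$.

*Step 7: Conclusion.* The path has $T=J+2K$ moves, so a floor of $e^{-\sqrt n}$ gives $KT\log(1/\zeta)\le Cn/\tau$. Choose $\tau_0$ large, and then make $\sqrt n/\tau$ large, so that this quantity and the last display are both at most $vn/12$.

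By Markov's inequality, the rungs cost at most $vn/6$ with probability at least $p_0/2$. For large $n$, this event, (6), and the bound on parts 1 and 3 hold together with probability at least $p_0/4$. Costs are invariant under permuting slots, so Lemma A.2 gives
$$\pi(\mathcal C^*)\le2\,K!\,TKNM\,e^{-vn/2}.$$
The prefactor is polynomial in $n$, which proves the theorem. ∎

## F Proof of Proposition 3.6

The guard is symmetric in $\mathbf c$ and $\mathbf c'$. For fixed $S$ and an exact conditional partial posterior $Q$, the conditional posterior of slot $k$ is proportional to $Q(c_k)e^{G_{\mathbf c}(S)}$. The unguarded update satisfies detailed balance for this distribution, and a symmetric guard preserves detailed balance. Averaging over $S$ proves invariance.

For consistency, include the indicator of the guard in the definition of $A$. Lemma A.1 still holds. Lemma B.1 gives $\log\mathrm{BF}=n\{L(\mathbf c')-L(\mathbf c)\}+O_P(\sqrt n)$. By (3) and (4), w.h.p. the first split in the list passes the guard for every pair of neighbors. All values of $A$ are then positive, so $\pi$ is unique and Step 1 of Appendix D applies. The guard ensures that
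$$\log\frac{A(\mathbf c,\mathbf c')}{A(\mathbf c',\mathbf c)}\le\frac hn\log\mathrm{BF}+n^{2/3}=h\{L(\mathbf c')-L(\mathbf c)\}+o_P(n).$$
Summing the logarithm of (5) along the tree gives $\log\pi(\mathbf c)\le-h\{L^*-L(\mathbf c)\}+o_P(n)$ for each of the finitely many supports. ∎
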